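# On the exact role of conductance in Personalized PageRank matrix estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) scores how close a target node is to a source node. Applications often need the scores between $k$ sources and $k$ targets in a graph too large to read. Vial and Subramanian posed the problem of approximating this $k\times k$ matrix in operator norm. They gave algorithms whose cost bounds are superlinear in $k$, and they observed experimentally that the cost is lower when the sources and targets have low conductance.

We prove upper and lower bounds for this problem that match up to constant factors. First, for directed graphs we give an algorithm whose running time is nearly linear in $k$ and grows as $\epsilon^{-2/3}$ in the accuracy $\epsilon$. For fixed teleport probability and small $\epsilon$, this is optimal even when the matrix is known to be diagonal. Second, for undirected and Eulerian graphs we determine the query complexity as a joint function of volume, conductance, teleport probability and accuracy. Finally, we use these methods to approximate Laplacian Schur complements locally, at a cost per terminal equal, up to logarithms, to that of estimating one effective resistance.

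## 1 Introduction

Large networks are often examined a small part at a time. One picks some users, pages or products and asks how they relate to one another through the rest of the graph. How much of the graph must be read to answer? Is it cheaper to learn many such relations together? Does it help if the chosen nodes form a community?

PPR is a standard way to quantify these relations. For sources $S$ and targets $T$, the PPR values form a matrix $\Pi(S,T)$. An operator-norm approximation of this matrix preserves its singular values and all weighted set-to-set scores at once. Vial and Subramanian [1] introduced this estimation problem and argued that clustering makes it easier. They bounded the cost of their algorithms by quantities that describe clustering, and related those quantities to conductance by experiment. The optimal cost was left open, as was its true dependence on conductance.

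**Our contributions:** We answer both questions. Below, $\alpha$ is the teleport probability.

1. In Section 4, we run the dynamic programming (DP) stage once for all sources and once for all targets, and record each run as a linear map. This bounds the *sum* of the residual vectors for the price previously paid to bound each one.

2. In Section 5.1, we obtain an algorithm for all directed graphs. With $\alpha$ and a degree parameter held constant, it meets the guarantee of [1] in time $O(k\log k+k(\log k)^{1/3}\epsilon^{-2/3})$. The bounds of [1] range from $k^{5/4}/\epsilon$ to $k^{7/4}/\epsilon$, up to logarithms.

3. In Section 5.2, we consider a set of volume $\nu$ with $b$ outgoing edges in an Eulerian graph, so that its conductance is $\Phi=b/\nu$. Its degree-normalized PPR matrix can be approximated within $\epsilon$ using $O(Q)$ queries, where
$$
Q=\nu+\min\left\{\frac{\mu}{\epsilon},\ \left(\frac{b\,\mu^2\log(2b)}{\alpha\epsilon^2}\right)^{1/3}\right\},\qquad \mu=\min\{\nu,\ b/\alpha\}. \tag{1}
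$$
Apart from the logarithm, $Q/\nu$ depends only on $\epsilon$ and the ratio $\Phi/\alpha$ (Table 1).

4. In Section 6, we show that $\Omega(Q)$ queries are necessary, even on undirected graphs. Thus (1) is tight up to absolute constants in all four parameters. We also prove a matching lower bound for the algorithm of Section 5.1.

5. In Section 7, we apply these results to Schur complements.

| Range of $\varphi=\Phi/\alpha$ | Queries per unit volume |
|---|---|
| $\varphi\le\epsilon^{2/3}$ | $1$ |
| $\epsilon^{2/3}\le\varphi\le1$ | $\varphi\,\epsilon^{-2/3}$ |
| $1\le\varphi\le1/\epsilon$ | $\varphi^{1/3}\epsilon^{-2/3}$ |
| $\varphi\ge1/\epsilon$ | $1/\epsilon$ |

*Table 1. Optimal query complexity, with the logarithm in (1) omitted.*

Sections 2 and 3 give definitions and background. Proofs are in the appendices.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and positive out-degrees. Write $A$ for its adjacency matrix, $D$ for its diagonal out-degree matrix, and $P=D^{-1}A$. Fix $\alpha\in(0,1/2]$ and set $\beta=1-\alpha$. The PPR matrix is
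$$\Pi=\alpha(I-\beta P)^{-1}.$$
Its row $\pi_s$ is the endpoint distribution of a random walk from $s$ that stops with probability $\alpha$ before each step. We write $X(S,T)$ for a submatrix. Inequalities between vectors or matrices are entrywise.

A *query* returns a degree, or the $i$-th in- or out-neighbor, of a node. Answers are cached. Running time also counts arithmetic, dictionary operations and random draws at unit cost. A $k\times k$ matrix may have more entries than our time budget, so outputs are implicit. To *compute* a matrix in time $\mathcal T$ is to build, in that time, a representation that applies the matrix and its transpose to any vector in time $O(\mathcal T)$, with no further queries.

Let $d(v)=\max\{d_{\rm in}(v),d_{\rm out}(v)\}$. The *load* of a node is
$$\omega(t)=\sum_{v}d(v)\pi_v(t).$$
The load governs the cost of searching backward from $t$, and its average over $V$ is at most $2m/n$.

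A graph is *Eulerian* if $d_{\rm in}=d_{\rm out}$; undirected graphs are a special case. Then $\omega=d$, and we also use
$$
K=\Pi D^{-1}=\alpha(D-\beta A)^{-1},\qquad N=D^{1/2}KD^{1/2}=\alpha(I-\beta W)^{-1},
$$
where $W=D^{-1/2}AD^{-1/2}$. On regular graphs $N=\Pi$. For $U\subseteq V$, let $\mathrm{vol}(U)=\sum_{u\in U}d(u)$ and let $\partial U$ be the set of edges leaving $U$. The ratio $|\partial U|/\mathrm{vol}(U)$ is the usual conductance whenever $U$ has at most half the total volume.

For nonnegative vectors $a,a'$, define
$$\|X\|_{a,a'}=\|\mathrm{diag}(a)^{1/2}X\,\mathrm{diag}(a')^{1/2}\|_2 .$$
The Cauchy–Schwarz inequality gives the Schur test:
$$
X\ge0,\quad Xa'\le\mathbf 1,\quad X^{\mathsf T}a\le\mathbf 1\quad\Longrightarrow\quad\|X\|_{a,a'}\le1. \tag{2}
$$
In particular, $\|W\|_2\le1$ and $\|N\|_2\le1$ on Eulerian graphs.

Throughout, $|S|,|T|\le k$ and $\epsilon\in(0,1)$. The failure probability is $p_{\rm fail}\le1/3$, and $\ell=\log(2k/p_{\rm fail})$.

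## 3 Related Work

Earlier local algorithms can be grouped by what they estimate: a vector, an entry, or a block.

For a vector, the basic tools are forward DP [2] and backward DP [3], also called push methods. Recent work improves the dependence of forward DP on $\alpha$ in undirected graphs [4, 5]. Our rule of leaving half the threshold at a pushed node appears in [4] and descends from [2].

For an entry, Lofgren, Banerjee and Goel [6] combine DP with random walks. Tight worst- and average-case bounds are known [4, 7, 8], as is an instance-optimal algorithm [9]. The exponent $\epsilon^{-2/3}$, obtained by controlling residuals at both ends, is known for single scalar quantities [10, 11]. Cui, Wei and Yang [4] show that one effective resistance costs $\tilde\Theta(\gamma^{-1}\epsilon^{-2/3})$ queries, for bounded-degree endpoints in large graphs with spectral gap $\gamma$. Small entrywise error does not by itself give comparably small operator-norm error.

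For a block, the closest work is [1]. It guarantees error $\epsilon\max\{\|\Pi(S,T)\|_2,1\}$. Its number of walks is between $k^{3/2}$ and $k^{5/2}$ times $\ell\,r^s_{\max}r^t_{\max}/\epsilon^2$, where $r^s_{\max}$ and $r^t_{\max}$ are the DP thresholds. Balancing this against the backward DP cost $k/r^t_{\max}$, with $\alpha$, the loads and $r^s_{\max}$ constant, gives the totals quoted in Section 1. From [1] we keep the decomposition (5) below, the sampling of walks from a mixture of residuals, and the use of the matrix Bernstein inequality. We change the DP stage and the variance analysis. Our reweighting by row sums resembles the entrywise sampling of [12].

Approximate Schur complements can be computed in $\tilde O(m+n\epsilon^{-2})$ time by reading the whole graph [13]. Our lower bounds hide bits in edge switches, a standard device for local lower bounds, which we arrange as 2-lifts [14]. The packing argument for Proposition 2 is in the style of [15].

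## 4 Joint estimation for many pairs

### 4.1 Dynamic programming stage

Separate DP runs make each target's residual small at every node. The sum of these residuals can still be $k$ times larger, and this happens when the targets are close together. We would rather run the DP on the sum. The difficulty is to recover the individual targets afterwards, since a threshold rule is not linear. We resolve this by recording the *fraction* of residual moved by each push.

A *forward push* at $v$ with fraction $\theta\in(0,1]$ updates two vectors $(p,r)$ by
$$
\xi=\theta r(v),\qquad p\leftarrow p+\alpha\xi e_v,\qquad r\leftarrow r-\xi(I-\beta P^{\mathsf T})e_v. \tag{3}
$$
A *backward push* uses $P$ in place of $P^{\mathsf T}$. They cost $O(d_{\rm out}(v))$ and $O(d(v))$, respectively. A *schedule* is a list of pairs $(v,\theta)$. A fixed schedule acts linearly and preserves nonnegativity.

Given a forward schedule, let $(p^s,r^s)$ be its result on $(0,e_s)$. Let $P_S$ and $R_S$ have these vectors as columns, for $s\in S$. Define $P_T$ and $R_T$ from a backward schedule in the same way. We never form these matrices. Replaying a schedule multiplies by them, and replaying the transposed steps in reverse order multiplies by their transposes.

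Forward pushes preserve $p+\Pi^{\mathsf T}r$, and backward pushes preserve $p+\Pi r$. Hence
$$
\Pi(S,:)=P_S^{\mathsf T}+R_S^{\mathsf T}\Pi,\qquad \Pi(:,T)=P_T+\Pi R_T, \tag{4}
$$
and so
$$
\Pi(S,T)=P_T(S,:)+P_S^{\mathsf T}R_T+\mathcal E,\qquad \mathcal E:=R_S^{\mathsf T}\Pi R_T. \tag{5}
$$
The following algorithm extends the current schedules, which are initially empty.

> **Algorithm 1: `Joint-DP`$(x,y)$**, for positive weights $x\in\mathbb R^S$ and $y\in\mathbb R^T$.
>
> 1. Set $r=R_Sx$. While some $v$ has $r(v)>d_{\rm out}(v)$, apply to $r$ the forward push with $\xi=r(v)-d_{\rm out}(v)/2$, and append $(v,\theta)$ to the forward schedule.
> 2. Set $r=R_Ty$. While some $v$ has $r(v)>1$, apply to $r$ the backward push with $\xi=r(v)-1/2$, and append $(v,\theta)$ to the backward schedule.

**Lemma 1.** *The pushes appended by Algorithm 1 cost $O((\|x\|_1+\langle\omega,y\rangle)/\alpha)$ in total, and they do not increase any entry of $\mathcal E$. Afterwards,*
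$$
R_Ty\le\mathbf 1,\qquad 0\le\mathcal E\le\Pi(S,T),\qquad \mathcal Ey\le\mathbf 1,\qquad \mathcal E^{\mathsf T}x\le\omega(T). \tag{6}
$$
*On an Eulerian graph, starting from empty schedules, the algorithm makes $O(k+\|x\|_1+\langle d,y\rangle)$ queries.*

*Proof.* Deferred to Appendix A. ∎

### 4.2 Random walk stage

It remains to estimate $\mathcal E$. One pool of walks serves all sources.

> **Algorithm 2: `Joint-MCMC`$(x,\lambda)$**, for a rate $\lambda>0$.
>
> 1. Set $\sigma=R_Sx/\|R_Sx\|_1$ and $w=\lceil\lambda\|x\|_1\rceil$.
> 2. Independently for $j=1,\dots,w$, draw $u_j\sim\sigma$ and let $v_j$ be the endpoint of a walk from $u_j$.
> 3. Set $\hat{\mathcal E}=R_S^{\mathsf T}\big(\sum_j e_{u_j}e_{v_j}^{\mathsf T}/(w\sigma(u_j))\big)R_T$ and $\hat\Pi=P_T(S,:)+P_S^{\mathsf T}R_T+\hat{\mathcal E}$.

Sharing walks correlates the entries of $\hat{\mathcal E}$. The next lemma shows that the error still obeys the bound one would expect from independent entries.

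**Lemma 2.** *Run Algorithm 1 and then Algorithm 2. For nonnegative $a\in\mathbb R^S$ and $a'\in\mathbb R^T$, let $\kappa_2$ be the largest row or column sum of the matrix with entries*
$$\frac{a_sa'_t\,\mathcal E(s,t)}{\lambda x_sy_t},$$
*and let $\kappa_\infty=\lambda^{-1}\max_s(\sqrt{a_s}/x_s)\max_t(\sqrt{a'_t}/y_t)$. For every $\zeta>0$, with probability at least $1-2ke^{-\zeta}$,*
$$\|\hat\Pi-\Pi(S,T)\|_{a,a'}\le2\sqrt{\zeta\kappa_2}+2\zeta\kappa_\infty .$$

*Proof.* Deferred to Appendix B. ∎

By the Chernoff bound, $w$ walks take $O((w+\ell)/\alpha)$ steps in total, except with probability $e^{-2\ell}$. We abort otherwise, so our cost bounds hold on every run.

## 5 Matrix approximation

### 5.1 General directed graphs

Given a threshold $\Delta>0$, we seek
$$
\|\hat\Pi-\Pi(S,T)\|_2\le\epsilon\max\{\|\Pi(S,T)\|_2,\Delta\}. \tag{7}
$$
For $\Delta=1$ this is the guarantee of [1]. For $k=1$ it is the usual single pair guarantee. Suppose we are given $\bar\omega$ with $\sum_{t\in T}\omega(t)^2\le k\bar\omega^2$. On undirected graphs, the root mean square degree of the targets will do. Define
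$$
q_*=\min\left\{\left(\frac{\ell\,\bar\omega}{\epsilon^2\Delta}\right)^{1/2},\ \left(\frac{\ell\,\bar\omega^2}{\epsilon^2\Delta^2}\right)^{1/3}\right\}. \tag{8}
$$

Lemma 2 depends on the largest row or column sum, which can exceed the operator norm by a factor $\sqrt k$. The root mean square of these sums never exceeds the operator norm. We therefore use a first pass to find the heavy rows and columns, and give them more weight in a second pass.

> **Algorithm 3: `Two-Pass`.** Let $q=C(\ell+q_*)$ for a large constant $C$. Set $x_0=q$, $y_0=q/\bar\omega$ and $\tau=1/(x_0y_0)$.
>
> 1. Run Algorithms 1 and 2 with $x=x_0\mathbf 1$, $y=y_0\mathbf 1$ and $\lambda=1$.
> 2. Set $\rho=2\hat{\mathcal E}\mathbf 1+6\ell\tau\mathbf 1$ and $\rho'=2\hat{\mathcal E}^{\mathsf T}\mathbf 1+6\ell\tau\mathbf 1$. Set $\bar\rho=\|\rho\|_2/\sqrt k$ and $\bar\rho'=\|\rho'\|_2/\sqrt k$.
> 3. Keep the schedules. Run both algorithms again with $x=x_0(\mathbf 1+\rho/\bar\rho)$, $y=y_0(\mathbf 1+\rho'/\bar\rho')$, $\lambda=1$ and fresh walks. Return $\hat\Pi$.

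**Theorem 1.** *On every directed graph, Algorithm 3 runs in time $O(k(\ell+q_*)/\alpha)$ and satisfies (7) with probability at least $1-p_{\rm fail}$.*

*Proof.* Deferred to Appendix C. ∎

Two cases illustrate the bound, with $\alpha$ and $p_{\rm fail}$ constant.

- For $\Delta=1$ and bounded $\bar\omega$, the time is $\tilde O(k\epsilon^{-2/3})$.
- A matrix with entries at the customary level $1/n$ has norm $k/n$. For $\Delta=k/n$ and $\bar\omega=O(m/n)$, the time is $\tilde O(\sqrt{km}/\epsilon)$. This is what the method of [6] spends on only $\sqrt k$ separate entries.

### 5.2 The role of conductance

Now let $G$ be Eulerian. We approximate $N(U,U)$ for a set $U$; taking $U=S\cup T$ covers distinct sources and targets. Since $\|N\|_2\le1$, the guarantee of [1] applied to $N$ asks for additive error $\epsilon$.

Clustering helps in two ways. A set with $b$ outgoing edges meets the rest of the graph through at most $b$ exit nodes and $b$ entry nodes, which reduces the dimension. Also, of its $\nu$ units of volume, at most $b/\alpha$ escape before the walk stops, which reduces the mass. The next result tracks dimension and mass separately.

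**Proposition 1.** *Let $G$ be Eulerian, and let nonnegative $a\in\mathbb R^S$, $a'\in\mathbb R^T$ satisfy $\|a\|_1,\|a'\|_1\le\mu$. Set*
$$B=\min\left\{\frac{\mu}{\epsilon},\ \left(\frac{\ell k\mu^2}{\alpha\epsilon^2}\right)^{1/3}\right\}.$$
*Using $O(k+B)$ queries and $O(k+B/\alpha)$ time, one can compute $\hat K$ such that $\|\hat K-K(S,T)\|_{a,a'}\le\epsilon$ with probability at least $1-p_{\rm fail}$.*

**Theorem 2.** *Let $G$ be Eulerian, with $\mathrm{vol}(U)\le\nu$ and $|\partial U|\le b$, where $1\le b\le\nu$. Let $Q$ be as in (1). Using $O(Q)$ queries, one can compute $\hat N$ such that $\|\hat N-N(U,U)\|_2\le\epsilon$ with probability at least $2/3$. The running time is $O\big(\alpha^{-1}(Q+\nu\log\frac1{\alpha\epsilon})\big)$.*

*Proof.* Both results are proved in Appendix D. ∎

For a smaller failure probability, replace $\log(2b)$ by $\log(2b/p_{\rm fail})$ in (1). Nothing is assumed about the structure inside or outside $U$.

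## 6 Lower bounds

The following bounds concern the worst-case number of queries made by a randomized algorithm that succeeds with probability $2/3$. They hold on simple undirected graphs, possibly disconnected. The algorithm may know the node set and all degrees, and may also query whether two nodes are adjacent.

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\alpha\le1/2$, and let $\nu\ge20$ and $1\le b\le\nu$ be integers. Approximating $N(U,U)$ within $\epsilon$, for all instances with $\mathrm{vol}(U)\le\nu$ and $|\partial U|\le b$, requires $\Omega(Q)$ queries. Hence the query complexity of this problem is $\Theta(Q)$.*

**Theorem 4.** *Fix $\alpha$ and take $p_{\rm fail}=1/3$. There are constants $\epsilon_0,C>0$, depending only on $\alpha$, with the following property. Let $\bar\omega$ be a positive integer, $\epsilon\le\epsilon_0$, and $q_*\ge C\max\{\bar\omega,\ell\}$. Then (7) requires $\Omega(kq_*)$ queries, even if every target has degree $\bar\omega$ and $\Pi(S,T)$ is diagonal.*

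*Proof.* Both theorems are proved in Appendix E. ∎

In this range Algorithm 3 is optimal in running time, and the whole matrix costs no more than a worst-case diagonal one. The size of our output is also optimal up to logarithmic factors.

**Proposition 2.** *Fix $\alpha$, let $\epsilon$ be sufficiently small, and let $k\ge\epsilon^{-2/3}$. Any encoding that determines $N(U,U)$ within $\epsilon$, for all sets $U$ of at most $k$ degree-one nodes, needs $\Omega(k\epsilon^{-2/3})$ bits in the worst case.*

*Proof.* Deferred to Appendix F. ∎

## 7 Application: local Schur complements

Let $G$ be connected and undirected, with Laplacian $L=D-A$. Suppose a vector $\xi$ is supported on $U$ and sums to zero. Then $\xi^{\mathsf T}L^+\xi$ is the energy of the electrical flow with demands $\xi$. These energies determine the Schur complement of $L$ onto $U$, and they include all effective resistances between nodes of $U$.

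**Theorem 5.** *Suppose we are given $\gamma\in(0,1]$ such that all nonzero eigenvalues of $I-W$ are at least $\gamma$. Using*
$$\tilde O\left(\frac{|U|^{1/3}\,\mathrm{vol}(U)^{2/3}}{\gamma\,\epsilon^{2/3}}\right)$$
*queries, one can compute $Z\in\mathbb R^{U\times U}$ such that, with probability at least $2/3$, every $\xi$ as above satisfies*
$$|\xi^{\mathsf T}Z\xi-\xi^{\mathsf T}L^+\xi|\le\tfrac{\epsilon}{2}\,\xi^{\mathsf T}D^{-1}\xi\le\epsilon\,\xi^{\mathsf T}L^+\xi .$$
*Here $\tilde O$ hides powers of $\log(2|U|/(\gamma\epsilon))$.*

*Proof.* Deferred to Appendix G. ∎

For $k$ terminals of bounded degree the cost is $\tilde O(k\gamma^{-1}\epsilon^{-2/3})$, independent of the size of the graph. This is $k$ times the optimal cost of a single resistance [4], although the guarantee covers all demand vectors at once.

## 8 Conclusions

A single recorded DP run on each side suffices to estimate a PPR matrix at optimal cost. On Eulerian graphs, formula (1) describes the worst-case benefit of clustering exactly.

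Two gaps remain. For small $\alpha$, our running time exceeds the optimal query count by about $1/\alpha$; the faster DP methods of [4, 5] may help here. Also, we have not determined the dependence on conductance for non-Eulerian graphs.

---

## Appendix A. Proof of Lemma 1

On a nonnegative vector, a forward push lowers $\|r\|_1$ by $\alpha\xi$. Since $\omega^{\mathsf T}(I-\beta P)=\alpha d^{\mathsf T}$, a backward push lowers $\langle\omega,r\rangle$ by $\alpha\xi d(v)$. These two potentials are therefore at most $\|x\|_1$ and $\langle\omega,y\rangle$ throughout, and they are nonnegative.

Each appended forward push has $\xi\ge d_{\rm out}(v)/2$, and each appended backward push has $\xi\ge1/2$. So each push lowers its potential by $\Omega(\alpha)$ times its cost. This proves termination and the cost bound. The nodes above threshold are kept in a queue.

Once the algorithm pushes at a node, the residual there never falls below half the threshold. Thus the forward-pushed nodes have total out-degree at most $2\|x\|_1$. Likewise, the backward-pushed nodes have total load at most $2\langle\omega,y\rangle$. On Eulerian graphs $\omega=d$, and the query bound follows.

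Pushes only increase $P_S$ and $P_T$. By (4), the nonnegative matrices $R_S^{\mathsf T}\Pi$ and $\Pi R_T$ only decrease. Hence $\mathcal E$ only decreases from its initial value $\Pi(S,T)$.

By linearity, the final vectors $r$ are $R_Sx\le d$ and $R_Ty\le\mathbf 1$. Therefore
$$
\mathcal Ey\le R_S^{\mathsf T}\Pi\mathbf 1=R_S^{\mathsf T}\mathbf 1\le\mathbf 1,\qquad
x^{\mathsf T}\mathcal E\le d^{\mathsf T}\Pi R_T\le d^{\mathsf T}\Pi(:,T)=\omega(T)^{\mathsf T}. \qquad∎
$$

## Appendix B. Proof of Lemma 2

We use the matrix Bernstein inequality [16, Theorem 6.1.1]. Let $Y_j$ be independent, mean-zero $k_1\times k_2$ matrices with $\|Y_j\|_2\le R$. Suppose $\sum_j\mathbb E[Y_jY_j^{\mathsf T}]$ and $\sum_j\mathbb E[Y_j^{\mathsf T}Y_j]$ both have norm at most $\kappa$. Then
$$
\mathbb P\Big[\big\|\textstyle\sum_jY_j\big\|_2\ge\eta\Big]\le(k_1+k_2)\exp\left(-\frac{\eta^2/2}{\kappa+R\eta/3}\right).
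$$

Write $\hat{\mathcal E}=\sum_jf_jg_j^{\mathsf T}$, where
$$f_j=\frac{R_S(u_j,:)^{\mathsf T}}{w\sigma(u_j)},\qquad g_j=R_T(v_j,:)^{\mathsf T}.$$
The rows of $R_S$ vanish outside the support of $\sigma$, so $\mathbb E\hat{\mathcal E}=\mathcal E$. Both vectors are nonnegative, and
$$
\langle x,f_j\rangle=\|R_Sx\|_1/w\le1/\lambda,\qquad\langle y,g_j\rangle\le1. \tag{9}
$$

Let $\tilde f_j=\mathrm{diag}(a)^{1/2}f_j$, $\tilde g_j=\mathrm{diag}(a')^{1/2}g_j$ and $X_j=\tilde f_j\tilde g_j^{\mathsf T}$. By (9), $\|X_j\|_2\le\|\tilde f_j\|_1\|\tilde g_j\|_1\le\kappa_\infty$. For a unit vector $z$, Cauchy–Schwarz and (9) give
$$
\langle z,\tilde f_j\rangle^2\le\sum_s\frac{z_s^2a_sf_j(s)}{\lambda x_s}.
$$
Since $g_j(t)\le1/y_t$, we also have $\|\tilde g_j\|_2^2\le\sum_ta'_tg_j(t)/y_t$. Multiplying these bounds and taking expectations,
$$
\sum_j\mathbb E[z^{\mathsf T}X_jX_j^{\mathsf T}z]\le\sum_sz_s^2\sum_t\frac{a_sa'_t\,\mathcal E(s,t)}{\lambda x_sy_t}\le\kappa_2 .
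$$
Exchanging the two sides gives the same bound for $X_j^{\mathsf T}X_j$.

Centering can only decrease these second moments in the semidefinite order. Apply Bernstein to $Y_j=X_j-\mathbb EX_j$ with $R=2\kappa_\infty$ and $\kappa=\kappa_2$. For $\eta=2\sqrt{\zeta\kappa_2}+2\zeta\kappa_\infty$ we have $\eta^2/2\ge\zeta(\kappa_2+\kappa_\infty\eta)$, which proves the claim. ∎

## Appendix C. Proof of Theorem 1

**Time.** In both passes, Cauchy–Schwarz gives $\|x\|_1\le2kq$ and $\langle\omega,y\rangle\le2y_0\sqrt k\,\|\omega(T)\|_2\le2kq$. By Lemma 1, all pushes, replays and walks take $O(kq/\alpha)$ time.

**First pass.** Let $\mathcal E_1$ be the matrix $\mathcal E$ after the first pass. By (9), each row or column sum of its estimate is a sum of independent terms in $[0,\tau]$. A sum $X$ of independent $[0,1]$ variables satisfies
$$
\mathbb P[X\ge2\mathbb EX+\zeta]\le e^{-\zeta},\qquad\mathbb P[X\le\mathbb EX/2-\zeta]\le e^{-\zeta}, \tag{10}
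$$
by Markov's inequality applied to $e^{\pm X}$. Take $\zeta=3\ell$. Except with probability $4ke^{-3\ell}\le p_{\rm fail}/3$,
$$\mathcal E_1\mathbf 1\le\rho\le4\mathcal E_1\mathbf 1+12\ell\tau\mathbf 1,$$
and the same holds for $\rho'$ and $\mathcal E_1^{\mathsf T}$. Condition on this event.

Let $\Lambda=\min\{\|\Pi(S,T)\|_2,\ \bar\omega/q\}$. By (6), we have $0\le\mathcal E_1\le\Pi(S,T)$. Also by (6), each row sum of $\mathcal E_1$ is at most $\bar\omega/q$, and the sum of column $t$ is at most $\omega(t)/q$. So $\mathcal E_1\mathbf 1$ and $\mathcal E_1^{\mathsf T}\mathbf 1$ both have Euclidean norm at most $\sqrt k\Lambda$. Thus
$$\bar\rho,\ \bar\rho'\le4\Lambda+12\ell\tau .$$

**Second pass.** Now $\mathcal E\le\mathcal E_1$, so for each $s$,
$$\sum_t\frac{\mathcal E(s,t)}{x_sy_t}\le\frac{\rho_s}{x_sy_0}\le\tau\bar\rho .$$
The column sums are similarly at most $\tau\bar\rho'$. Apply Lemma 2 with $a=\mathbf 1$, $a'=\mathbf 1$ and $\zeta=2\ell$, noting that $\kappa_\infty\le\tau$. The error is $O(\sqrt{\ell\tau\Lambda}+\ell\tau)$, where $\tau=\bar\omega/q^2$.

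If the first term attains the minimum in (8), then $\ell\tau\le\epsilon^2\Delta/C^2$. Using $\Lambda\le\|\Pi(S,T)\|_2$ gives (7) for large $C$.

Otherwise, use $\Lambda\le\bar\omega/q$ and $q\ge\ell$. Both $\ell\tau\Lambda$ and $(\ell\tau)^2$ are then at most $\ell\bar\omega^2/q^3\le\epsilon^2\Delta^2/C^3$, and (7) follows again.

The failure probabilities, including the two possible aborts, sum to less than $p_{\rm fail}$. ∎

## Appendix D. Proofs of Proposition 1 and Theorem 2

### D.1 Proof of Proposition 1

Set
$$
c=\min\left\{\frac1\epsilon,\ \left(\frac{8\ell k}{\alpha\mu\epsilon^2}\right)^{1/3}\right\},\qquad x_s=c\left(a_s+\frac\mu k\right),\qquad x'_t=c\left(a'_t+\frac\mu k\right).
$$
Run Algorithm 1 with weights $x$ and $y_t=x'_t/d(t)$. Since $\|x\|_1,\langle d,y\rangle\le2c\mu=O(B)$, this respects both cost bounds.

Let $\mathcal F(s,t)=\mathcal E(s,t)/d(t)$, the unknown part of $K(S,T)$. By (6),
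$$\mathcal Fx'\le\mathbf 1,\qquad\mathcal F^{\mathsf T}x\le\mathbf 1. \tag{11}$$

If $c=1/\epsilon$, sample no walks and omit $\mathcal F$. By (2) and (11), the error is $\|\mathcal F\|_{a,a'}\le c^{-1}\|\mathcal F\|_{x,x'}\le\epsilon$.

Otherwise, run Algorithm 2 with $\lambda=\alpha$, and set $\hat K(s,t)=\hat\Pi(s,t)/d(t)$. Apply Lemma 2 with column weights $a'_t/d(t)^2$. The matrix defining $\kappa_2$ has entries $a_sa'_t\mathcal F(s,t)/(\alpha x_sx'_t)$. We have
$$\frac{a_s}{x_s}\le\frac1c,\qquad\frac{a_s}{x_s^2}\le\frac{k}{4c^2\mu},$$
and the same bounds hold for $a'$ and $x'$. By (11), the sum of row $s$ is
$$
\frac{a_s}{\alpha x_s}\sum_t\frac{a'_t}{(x'_t)^2}\,\mathcal F(s,t)\,x'_t\le\frac{k}{4\alpha c^3\mu}=\frac{\epsilon^2}{32\ell}.
$$
The columns are bounded in the same way. Also,
$$\kappa_\infty\le\frac{k}{4\alpha c^2\mu}=\frac{c\epsilon^2}{32\ell}\le\frac{\epsilon}{32\ell}.$$
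With $\zeta=2\ell$, the error is at most $\epsilon/2+\epsilon/8$.

Finally, $\alpha c\mu=8\ell k/(c\epsilon)^2\ge8\ell$. Hence $w+\ell=O(\alpha c\mu)$, and the walks take $O(B)$ steps. The total failure probability is at most $(2k+1)e^{-2\ell}\le p_{\rm fail}$. ∎

### D.2 Proof of Theorem 2

Read all edges incident to $U$, using $O(\nu)$ queries. Let $S$ be the set of heads of edges leaving $U$, and $T$ the set of tails of edges entering $U$. Since $G$ is Eulerian, equally many edges leave and enter, so $|S|,|T|\le b$.

Let $M=D-\beta A$ and $H=M(U,U)^{-1}\ge0$. Block inversion gives
$$
K(U,U)=\alpha H+F\,K(S,T)\,F'^{\mathsf T}, \tag{12}
$$
where $F=\beta HA(U,S)$ and $F'=\beta H^{\mathsf T}A(T,U)^{\mathsf T}$.

Write $d_U$ for the degree vector on $U$. Then $M(U,U)\mathbf 1=\alpha d_U+\beta A(U,S)\mathbf 1$. The transposed identity also holds, because $G$ is Eulerian. Therefore
$$
\mathbf 1=\alpha Hd_U+F\mathbf 1=\alpha H^{\mathsf T}d_U+F'\mathbf 1. \tag{13}
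$$

Set $a=F^{\mathsf T}d_U$ and $a'=F'^{\mathsf T}d_U$. By (13),
$$
\|a\|_1=d_U^{\mathsf T}F\mathbf 1\le\nu,\qquad
\|a\|_1=\beta(H^{\mathsf T}d_U)^{\mathsf T}A(U,S)\mathbf 1\le b/\alpha .
$$
So $\|a\|_1\le\mu$, and likewise $\|a'\|_1\le\mu$.

Since $F\mathbf 1\le\mathbf 1$, Cauchy–Schwarz gives $\sum_{u\in U}d(u)(Fz)_u^2\le\sum_sa_sz_s^2$ for all $z$. The same holds for $F'$ and $a'$. With $D_U=D(U,U)$, every matrix $X$ therefore satisfies
$$
\|D_U^{1/2}FXF'^{\mathsf T}D_U^{1/2}\|_2\le\|X\|_{a,a'}. \tag{14}
$$
Apply Proposition 1 with $k=b$ and accuracy $\epsilon/2$, and substitute $\hat K$ into (12). By (14), the resulting estimate of $N(U,U)$ has error at most $\epsilon/2$. The number of queries is $O(Q)$.

For the running time, replace $H$ everywhere by $H_J=\sum_{j<J}(\beta P(U,U))^jD_U^{-1}$. This matrix and its transpose can be applied in time $O(J\nu)$. Since $0\le H_J\le H$, the bounds on $\|a\|_1$, $\|a'\|_1$, $F\mathbf 1$ and $F'\mathbf 1$ still hold, and so does (14).

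It remains to bound the truncation error. Put $\tilde H=D_U^{1/2}HD_U^{1/2}=\sum_j(\beta W(U,U))^j$. Then (12) reads
$$N(U,U)=\alpha\tilde H+\beta^2\tilde H\,W(U,S)\,N(S,T)\,W(T,U)\,\tilde H .$$
Both $\tilde H$ and its truncation have norm at most $1/\alpha$, and they differ by at most $\beta^J/\alpha$. The right side thus changes by at most $3\beta^J/\alpha^2$. This is at most $\epsilon/2$ for $J=\lceil\alpha^{-1}\log(6/(\alpha^2\epsilon))\rceil$. ∎

## Appendix E. Proofs of Theorems 3 and 4

In this appendix $\ell=\log(6k)$ and $L_0=\lceil1/\alpha\rceil$. The letters $w$ and $L$ denote positive integers.

### E.1 A counting problem

The input consists of $k$ blocks. Each block has $w$ rows of $L$ bits, with at most one 1 per row. Let $X_i$ be the number of 1s in block $i$.

Computing all $X_i$ exactly requires at least $kwL/3$ bit queries. Indeed, on the zero input the algorithm must read each bit with probability at least $1/3$. We also need an approximate version.

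**Lemma 3.** *There is an absolute constant $c_1>0$ with the following property. Let each row independently contain a 1 with probability $\rho\le1/2$, at a uniform position. Suppose $\bar X:=\rho w\ge64$. If an algorithm reads at most $kwL/16$ bits and outputs estimates $\hat X_i$, then with probability at least $c_1$,*
$$\max_i|\hat X_i-X_i|\ge c_1\min\{\bar X,\sqrt{\bar X\ell}\}.$$

*Proof.* Fix the algorithm's randomness. Call a row *open* if, at termination, at most $L/2$ of its bits have been read and all were 0. By Markov's inequality, with probability at least $1/3$ at least $kw/4$ rows are zero. At most $kw/8$ rows have had more than $L/2$ bits read. So with probability at least $1/3$, at least $kw/8$ rows are open. In that case at least $k/16$ blocks have at least $w/16$ open rows each.

Condition on such a transcript. The rows remain independent. An open row with $j$ bits read contains a 1 with probability
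$$\frac{\rho(1-j/L)}{1-\rho j/L}\in[\rho/2,\rho].$$

Let $r=\min\{\lfloor\bar X/64\rfloor,\lceil\log_{16}(2k)\rceil\}$. In one of the blocks above, choose $r$ disjoint groups of at least $w/(32r)$ open rows. Take a conditionally independent copy of the block, with count $X_i'$.

The contribution $Y$ of one group to $X_i-X_i'$ is a sum of independent symmetric variables in $\{0,\pm1\}$. Its variance satisfies $s^2\ge\bar X/(64r)\ge1$, and $\mathbb EY^4\le s^2+3s^4\le4s^4$. The Paley–Zygmund inequality and symmetry give $\mathbb P[Y\ge s/2]\ge1/16$. The remaining rows contribute a symmetric variable. Hence
$$\mathbb P\big[X_i-X_i'\ge\sqrt{r\bar X}/16\big]\ge16^{-r}/2 .$$
Since $\hat X_i$ is determined by the transcript,
$$\mathbb P\big[|X_i-\hat X_i|\ge\sqrt{r\bar X}/32\big]\ge16^{-r}/4\ge1/(128k).$$

These events are independent across at least $k/16$ blocks, so one of them occurs with constant probability. Finally, $r=\Omega(\min\{\bar X,\ell\})$. ∎

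When applying Lemma 3, we repeat the algorithm a constant number of times and take coordinatewise medians of the $\hat X_i$. This lowers its failure probability to $c_1/3$.

### E.2 Encoding a block in a graph

The *base graph* has a hub $o$ adjacent to nodes $u_1,\dots,u_w$. Each $u_i$ lies in $L$ triangles $\{u_i,u'_{ij},u''_{ij}\}$, which are otherwise disjoint. There is also a node set $C$, specified later, whose only outside neighbor is $o$. Let $h(u)$ be the probability that a walk from $u$ in the base graph reaches $o$ before stopping, with $h(o)=1$.

Given a block $z$, replace each node $v$ by two nodes $v^+,v^-$. Replace each edge $uv$ by $u^+v^+$ and $u^-v^-$. The exceptions are the edges $u'_{ij}u''_{ij}$ with $z_{ij}=1$, whose two copies join opposite signs. Order the adjacency lists as in the base graph. The degrees do not depend on $z$, and each graph query can be answered by reading at most one bit.

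**Lemma 4.** *Suppose $L\le L_0$ and $\mathrm{vol}(C)\le4wL$, and that either $w=1$ or $L=L_0$. Let $X$ be the number of 1s in $z$, and let $K_0$ be the matrix $K$ of the base graph. There is a function $\psi$, independent of $z$, such that for $u,v\in C\cup\{o\}$,*
$$K(u^+,v^-)=h(u)h(v)\psi(X),\qquad K(u^+,v^+)=K_0(u,v)-h(u)h(v)\psi(X).$$
*Moreover, $\psi(0)=0$, and for an absolute constant $c_2>0$ and all $0\le X<w$,*
$$\frac{c_2}{Lw^2}\le\psi(X+1)-\psi(X)\le\frac1{\alpha w^2}.$$

*Proof.* Let $M_0=D-\beta A$ for the base graph. Let $M_z$ be the same matrix with the adjacency entries of the exceptional edges negated. Splitting vectors into parts that are even and odd in the sign gives
$$K(u^+,v^\pm)=\tfrac\alpha2\big(M_0^{-1}(u,v)\pm M_z^{-1}(u,v)\big).$$

Let $\Gamma=1/M_z^{-1}(o,o)$ be the Schur complement of $M_z$ onto $o$. By block inversion with respect to $C$, the entry $M_z^{-1}(u,v)$ equals $h(u)h(v)/\Gamma$ plus a term independent of $z$.

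To compute $\Gamma$, first eliminate the two outer nodes of each triangle. Counting its two incident edges, a triangle of sign $\pm$ contributes $\tau_\pm=2-2\beta^2/(2\mp\beta)$ to the diagonal entry of $u_i$. Here
$$
0\le\tau_+=\frac{2\alpha(2+\beta)}{2-\beta}\le6\alpha,\qquad
\tau_--\tau_+=\frac{4\beta^3}{4-\beta^2}\in\left[\tfrac18,\tfrac43\right].
$$
Since $\alpha L\le3/2$, the diagonal entry of $u_i$ becomes $\gamma_0=1+L\tau_+\in[1,10]$ for a zero row. For a nonzero row it becomes $\gamma_1=\gamma_0+\tau_--\tau_+$.

Eliminating the $u_i$ now gives $\Gamma=\Gamma_X:=\Gamma_0+\delta X$, where $\delta=\beta^2(1/\gamma_0-1/\gamma_1)$. This $\delta$ lies between a positive absolute constant and $1$. The two identities follow with
$$
\psi(X)=\frac\alpha2\left(\frac1{\Gamma_0}-\frac1{\Gamma_X}\right),\qquad
\psi(X+1)-\psi(X)=\frac{\alpha\delta}{2\Gamma_X\Gamma_{X+1}}.
$$

Finally, $\Gamma_0=\min\{f^{\mathsf T}M_0f:f(o)=1\}$. Since $M_0-\alpha D$ is positive semidefinite, $\Gamma_0\ge\alpha w$, which gives the upper bound. The base graph has volume at most $16wL$, so taking $f=\mathbf 1$ gives $\Gamma_0\le16\alpha wL$. Hence $\Gamma_X\le25w$ for all $X\le w$.

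If $L=L_0$, the increment is $\Omega(\alpha/w^2)=\Omega(1/(Lw^2))$. If $w=1$, it is at least $\alpha\delta/(2\cdot16\alpha L\cdot25)=\Omega(1/L)$. ∎

We encode $k$ blocks by the disjoint union of their graphs.

### E.3 Proof of Theorem 3

Let $C$ be a star on $g\le L$ nodes whose center is adjacent to $o$. Then $\mathrm{vol}(C)=2g-1$. At the center,
$$h=\frac{\beta}{1+(g-1)(1-\beta^2)}\ge\frac\beta3,$$
so $h\ge1/12$ on all of $C$.

Let $C^+$ be the positive copy of $C$ in block $i$. Consider the unit vector $f=D^{1/2}\mathbf 1_{C^+}/\sqrt{\mathrm{vol}(C)}$. By Lemma 4, $f^{\mathsf T}Nf$ is a known constant minus $\psi(X_i)$ times a known coefficient of size at least $g/144$.

Suppose $U$ contains every $C^+$. Given an $\epsilon$-approximation of $N(U,U)$, choose for each block the count whose value of $f^{\mathsf T}Nf$ is nearest to the estimate. This yields integers $\hat X_i$ with
$$
|\hat X_i-X_i|\le\frac{Lw^2}{J}\quad\text{for all }i,\qquad J:=\frac{g}{C_1\epsilon}, \tag{15}
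$$
where $C_1$ is an absolute constant. Take $\epsilon_0=1/(4C_1)$, so that $J\ge4g$.

**The term $\nu$.** Take $w=L=g=1$, so that each block has volume $20$. Use $\lfloor\nu/20\rfloor$ blocks and let $U$ contain all their nodes. By (15), the counts are recovered exactly, which requires $\Omega(\nu)$ queries.

**The second term.** Take $k=b$ blocks and
$$g=\min\{L_0,\ \lfloor(\nu/b+1)/2\rfloor\}.$$
Let $U$ be the union of the sets $C^+$. Then $\mathrm{vol}(U)\le\nu$ and $|\partial U|=b$. Also $g\ge\mu/(4b)$, so $bJ=\Omega(\mu/\epsilon)$. Let $C_2$ be a large constant, fixed below.

If $J\le C_2L_0$, take $w=1$ and $L=\min\{L_0,\lfloor J/4\rfloor\}\ge g$. The counts are again recovered exactly. This requires $bL/3=\Omega(bJ)=\Omega(\mu/\epsilon)$ queries.

If $J>C_2L_0$, take $L=L_0$ and $\rho=1/2$. Put $J'=J/L_0$ and
$$w=\big\lfloor c\min\{J',\ (J'^2\ell)^{1/3}\}\big\rfloor .$$
The error in (15) is $w^2/J'\le\min\{cw,\ c^{3/2}\sqrt{w\ell}\}$. For a small constant $c$, this is below the threshold in Lemma 3. Now choose $C_2$ so that $w\ge128$. By Lemma 3, the number of queries is
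$$
\Omega(bwL_0)=\Omega\Big(\min\big\{bJ,\ (b\,(bJ)^2L_0\ell)^{1/3}\big\}\Big).
$$
This is at least a constant times the second term of (1).

The larger of the lower bounds for the two terms is $\Omega(Q)$. Theorem 2 gives the matching upper bound. ∎

### E.4 Proof of Theorem 4

Constants may now depend on $\alpha$. Let $L=L_0$. Let $C$ consist of a node $t$ and $\bar\omega$ further nodes, each adjacent to both $t$ and $o$. Then $h(t)\ge1/8$. Also $\mathrm{vol}(C)=3\bar\omega\le4wL$, provided $w\ge\bar\omega$.

In each of $k$ blocks, take $o^+$ as a source and $t^-$ as a target. By Lemma 4, $\Pi(S,T)$ is diagonal with entries $\bar\omega\,h(t)\psi(X_i)$. As a function of $X_i$, this entry starts at zero and has increments $\Theta(\bar\omega/w^2)$. So (7) determines every $X_i$ within
$$O\big(\epsilon\max\{\textstyle\max_jX_j,\ \Delta w^2/\bar\omega\}\big).$$

For a small constant $c\le1/2$, set
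$$w=\lfloor cq_*\rfloor,\qquad\bar X=\min\{w/2,\ c\ell/\epsilon^2\},\qquad\rho=\bar X/w .$$
Given $c$, choose the constants in the theorem so that $w\ge\bar\omega$ and $\bar X\ge64\ell$. By (10) and a union bound, $\max_jX_j=O(\bar X)$ except with probability $c_1/3$.

The definition of $\bar X$ gives $\epsilon\bar X\le\sqrt{c\bar X\ell}$. The two terms in (8) give
$$
\frac{\epsilon\Delta w^2}{\bar\omega}\le\min\left\{\frac{c^2\ell}{\epsilon},\ c^{3/2}\sqrt{w\ell}\right\}\le\sqrt{c\bar X\ell}.
$$
After taking medians, all counts are therefore estimated within $O(\sqrt{c\bar X\ell})$, except with probability $2c_1/3$. The implied constant does not depend on $c$. For small $c$, Lemma 3 forces $\Omega(kwL)=\Omega(kq_*)$ queries. ∎

## Appendix F. Proof of Proposition 2

Let $w=\lfloor c\epsilon^{-2/3}\rfloor$ for a small constant $c$. Start from $\lfloor k/(2w+2)\rfloor$ disjoint cliques on $w+1$ nodes. Assign a bit $z_e$ to each edge, and double the graph as in Appendix E.2, crossing the edges with $z_e=1$. Let $A_z$ be the adjacency matrix of the result. Attach a pendant node to every node, and let $U$ be the set of pendants. Block inversion gives
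$$N_z(U,U)=\alpha(I+\beta^2Y_z^{-1}),\qquad Y_z=(w+1-\beta^2)I-\beta A_z,$$
and $\|Y_z\|_2\le3w$.

By the Gilbert–Varshamov bound, there are $2^{\Omega(kw)}$ strings $z$ that pairwise differ on at least a quarter of the edges. For two such strings, some row of $A_z-A_{z'}$ has at least $w/2$ entries equal to $\pm1$. Since $Y_z-Y_{z'}=Y_z(Y_{z'}^{-1}-Y_z^{-1})Y_{z'}$,
$$\|N_z(U,U)-N_{z'}(U,U)\|_2\ge\frac{\alpha\beta^3\sqrt{w/2}}{9w^2}>2\epsilon$$
for small $c$. All these instances therefore need distinct encodings. ∎

## Appendix G. Proof of Theorem 5

We extrapolate from several positive values of $\alpha$ to $\alpha=0$. Let $\mathcal L=I-W$ and $z=D^{-1/2}\xi$. Then $z$ is supported on $U$ and orthogonal to the kernel of $\mathcal L$. Also
$$\xi^{\mathsf T}L^+\xi=z^{\mathsf T}\mathcal L^+z\ge\|z\|_2^2/2,$$
which proves the second inequality in the theorem.

Let $J=\lceil\log_2(4/(\gamma\epsilon))\rceil$. The $J$ Chebyshev nodes of $[0,\gamma]$ are
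$$t_i=\gamma\sin^2\frac{(2i-1)\pi}{4J}\in\left[\frac{\gamma}{4J^2},\ \gamma\right].$$
Let $c_i$ be their Lagrange interpolation weights at $0$. The Lebesgue constant of these nodes is at most $1+\frac2\pi\log J$ [17], so $\sum_i|c_i|\le J$.

For $\lambda\ge\gamma$, let $p$ be the polynomial interpolating $t\mapsto1/(\lambda+t)$ at these nodes. The polynomial $1-(\lambda+t)p(t)$ has degree at most $J$, vanishes at each $t_i$, and equals $1$ at $t=-\lambda$. Evaluating it at $0$ gives
$$
\left|\frac1\lambda-\sum_i\frac{c_i}{\lambda+t_i}\right|=\frac1\lambda\prod_i\frac{t_i}{\lambda+t_i}\le\frac{2^{-J}}{\gamma}\le\frac\epsilon4. \tag{16}
$$

For $\alpha_i=t_i/(1+t_i)$, the normalized PPR matrix is $N_i=t_i(\mathcal L+t_iI)^{-1}$. Apply Proposition 1 with $S=T=U$, $a=a'=d_U$ and failure probability $1/(3J)$. This gives $\hat N_i$ within $\epsilon t_i/(4J)$ of $N_i(U,U)$. Since $\alpha_i\ge t_i/2$, the $J$ calls together use the stated number of queries. Return
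$$Z=D_U^{-1/2}\Big(\sum_i\frac{c_i}{t_i}\hat N_i\Big)D_U^{-1/2}.$$
Estimation contributes error at most $\epsilon\|z\|_2^2/4$. By (16), so does extrapolation. ∎
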